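\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ds}{d_*}
\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\ve}[1]{\Vert #1\Vert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pr}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}

\title{Learning Softmax Layers and Conditional Mixtures of Gaussians\\
Takes Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
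\maketitle

\begin{abstract}
We determine the complexity of learning a softmax layer of arbitrary width, with keys of norm at most $R$ in $\R^n$, to error $\ep$ from noisy examples at Gaussian inputs. In the statistical query model it is $n^{\Theta(\ds)}$, where
\[
\ds=R^2+\frac{\ln(1/\ep)}{\ln\big(e+\ln(1/\ep)/R^2\big)}.
\]
Softmax layers are the functions that Gatmiry, Kelner and Lee fit in their quasi-polynomial diffusion algorithm for Gaussian mixtures. Finite mixtures have since been learned in polynomial time. Our lower bound rules out such an improvement for \emph{conditional} mixtures, whose complexity is also $n^{\Theta(\ds)}$. For $\ep\le e^{-R^2}$ it holds against all algorithms if noisy sparse parities are hard. At constant error, the hard layer is the soft decoder of a linear code.

The matching algorithm follows polynomial regression with a convex form of Pad\'e approximation, and it works for every sub-Gaussian input distribution. Polynomial regression alone cannot reach the optimal exponent. At small error it needs degree $\Theta(R^2\ln^2(1/\ep))$ for Gaussian inputs, and at constant error it needs degree $e^{\Omega(R)}$ for sub-Gaussian inputs.
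\end{abstract}

\tableofcontents

\section{Introduction and main results}

We study how hard it is to learn a \emph{softmax layer}
\begin{equation}\label{e:layer}
f(x)=\frac{\int v\,e^{\an{w,x}}\,d\nu(w,v)}{\int e^{\an{w,x}}\,d\nu(w,v)}
\end{equation}
from noisy examples. Here $\nu$ is an unknown probability measure on pairs of a \emph{key} $w\in\R^n$ and a \emph{value} $v\in\R^M$. If $\nu$ has $k$ atoms, then $f$ is a softmax network with $k$ units and arbitrary biases, and we call $k$ its \emph{width}. We allow any width, including continuous $\nu$.

The question comes from the work of \citet{GKL24}. The denoiser $x+\nabla\ln p(x)$ of a mixture $p=Q*\cN(0,I_n)$ has the form \eqref{e:layer} with $v=w$. They show that when the keys lie in a ball of radius $R$, this function is close to a polynomial whose degree depends on neither the width nor the dimension. They then learn mixtures whose means lie in $k$ such balls, by piecewise polynomial regression inside a diffusion model. For small $\ep$ their running time is $n^{O((\ln^3(1/\ep)+R^6)\ln^4(1/\ep))}$. They ask whether the exponent can be lowered, whether quasi-polynomial time is inherent, and which families of conditional distributions can be learned.

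For finite mixtures, polynomial time is now known \citep{DK24,TH26}. These algorithms read the moments of the keys off the distribution of the input $x$. The approximation argument of \citet[Section~4]{GKL24} needs no such link. It applies to standard Gaussian inputs, and it uses the values only through a bound on their norm. It therefore learns every layer \eqref{e:layer} with bounded keys and values in quasi-polynomial time. Conditional generation needs this generality, because the distribution of the prompt need not say anything about the keys. We show that in this generality quasi-polynomial time is inherent, and we find the optimal exponent up to a constant factor for all $R$ and $\ep$.

\subsection{Main results}

Throughout, $n\ge2$, $R\ge1$, $0<\ep\le1/100$, and
\[
L=\ln(1/\ep),\qquad \Lambda=\ln(e+L/R^2),\qquad \ds=R^2+L/\Lambda .
\]
We write $\pi_x$ for the probability measure proportional to $e^{\an{w,x}}\,d\nu$, so that $f(x)=\int v\,d\pi_x$.

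\begin{df}[The two learning problems]\label{d:problems}
In both problems the learner receives independent copies of a pair $(X,Y)$ and must succeed with probability $0.9$.
\begin{enumerate}
\item A \emph{softmax layer of radius $R$} is a function \eqref{e:layer} with $|w|\le R$ and $|v|\le1$ on the support of $\nu$. The examples satisfy $\E[Y\mid X]=f(X)$. The learner must output $\hat f$ with $\E|\hat f(X)-f(X)|^2\le\ep^2$.
\item A \emph{conditional mixture of radius $R$} is given by a probability measure $\nu$ on pairs $(w,\mu)\in\R^n\times\R^{n'}$ with $|w|,|\mu|\le R$. Given $X=x$, the law of $Y$ is $P_x=\int\cN(\mu,I_{n'})\,d\pi_x$. The learner must output a sampler for laws $\hat P_x$ with $\E\TV(\hat P_X,P_X)\le\ep$.
\end{enumerate}
\end{df}

A conditional mixture is what one gets from an identity-covariance Gaussian mixture with means $(w,\mu)$ by conditioning on the first $n$ coordinates. The only change is that the prompt $X$ may have a different marginal.

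A \emph{statistical query} (SQ) algorithm \citep{Kea98} sees no examples. It submits functions $\phi(x,y)\in[-1,1]$, each with a tolerance $\tau$, and receives an arbitrary number within $\tau$ of $\E\phi(X,Y)$. Our main theorem is the following lower bound.

\begin{thm}[Lower bound]\label{t:sq}
There are universal constants $c,n_0>0$ such that the following holds for $n\ge\max\{n_0,\ds^8\}$. Let $X\sim\cN(0,I_n)$. An SQ algorithm that learns softmax layers of radius $R$ and width at most $2^{\ds}$ to error $\ep$, from labels $Y\in\{\pm1\}$, must make $e^{c\sqrt n}$ queries or use tolerance at most $n^{-c\ds}$. The same holds for conditional mixtures with $n'=1$ and means $\pm1$.
\end{thm}

At high accuracy the bound is not specific to the SQ model. In the \emph{noisy $s$-parity problem} we receive pairs $(\sigma,b)$ with $\sigma$ uniform in $\{\pm1\}^n$ and $b\in\{\pm1\}$. We must decide, with probability $2/3$, whether $\E[b\mid\sigma]=0$ or $\E[b\mid\sigma]=\frac12\prod_{j\in S}\sigma_j$ for some set $S$ of size $s$. For $s=O(\ln n)$ this is conjectured to take time $n^{\Omega(s)}$, as all known algorithms do \citep{Val15}.

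\begin{thm}[Reduction from noisy parity]\label{t:parity}
Let $\ep\le e^{-R^2}$ and $n\ge\ds$. There is an integer $s=\Theta(\ds)$ with the following property. Suppose that either problem of Definition~\ref{d:problems} can be solved for $X\sim\cN(0,I_n)$ in time $T$, with an output that also runs in time $T$. Then noisy $s$-parity can be solved in time $T\cdot\poly(n,1/\ep)$.
\end{thm}

The exponent $\ds$ is attained, and Gaussian inputs are not needed for this. We call $X$ \emph{sub-Gaussian} if $\E e^{\an{u,X}}\le e^{|u|^2/2}$ for all $u\in\R^n$. The algorithm does not know the law of $X$.

\begin{thm}[Matching algorithm]\label{t:alg}
Let $X$ be sub-Gaussian and suppose $\E[|Y|^2\mid X]\le B$, where $B\ge1$. With $K=100e^{2R^2}$ and a suitable $d=O(\ds)$, Algorithm~\ref{a:main} learns every softmax layer of radius $R$ to error $\ep$, with time and sample complexity $n^{O(\ds)}\poly(M,B,1/\ep)$.
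\end{thm}

\begin{algorithm}[h]
\caption{Polynomial regression followed by a Pad\'e step}\label{a:main}
\begin{algorithmic}[1]
\State \textbf{Input:} degree $d$, bound $K\ge1$, error $\ep$, label dimension $M$, noise bound $B$.
\State Let $\delta=\ep^2/41$, $\theta=\delta/K$, $\eta=(\delta/(4K))^6$ and $J=(n+1)^{3d}$.
\State Draw $N=\lceil CM(BJ/\eta^2)^2\rceil$ examples, for a large constant $C$. Below, expectations, norms and projections refer to the empirical law of the inputs.
\State Let $g$ be a least-squares fit to the labels by a polynomial of degree at most $3d$.
\State Find polynomials $p:\R^n\to\R^M$ and $q:\R^n\to\R$ of degree at most $d$ with $\Psi(p,q)\le2$, where
\begin{equation}\label{e:psi}
\Psi(p,q)=\max\left\{\frac{\ve p_4}{2K},\ \frac{\ve q_4}{2K},\ \frac{\E(1-q/\theta)_+}{2\delta},\ \frac{\ve{\Pi_{2d}(qg-p)}_2}{4K\eta}\right\}
\end{equation}
and $\Pi_{2d}$ projects onto polynomials of degree at most $2d$. \Comment{$\Psi$ is convex.}
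\State \textbf{Output:} $\hat f(x)$, the point of the unit ball nearest to $p(x)/q(x)$, or $0$ if $q(x)=0$.
\end{algorithmic}
\end{algorithm}

In the setting of Theorem~\ref{t:sq} the algorithm can be run with statistical queries (Section~\ref{ss:finish}). So the SQ complexity, meaning the larger of the number of queries and the inverse tolerance, is $n^{\Theta(\ds)}$. For constant $R$ and $\ep=1/n$ this is $n^{\Theta(\ln n/\ln\ln n)}$. For constant $\ep$ and $R=\sqrt{\ln k}$ it is $n^{\Theta(\ln k)}$, and the hard layers have width $O(k)$.

The algorithm also learns conditional distributions. These include mixtures of linear regressions, the example raised by \citet{GKL24}, even when the mixing weights depend on the input.

\begin{cor}\label{c:cond}
Let $X$ be sub-Gaussian.
\begin{enumerate}
\item Conditional mixtures of radius $R$ can be learned to error $\ep$ with time and sample complexity $(n+n')^{O(\ds)}\poly(1/\ep)$.
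\item Let $\nu$ be any probability measure on triples $(w,\beta,\mu)\in\R^n\times\R^n\times\R$ with $|w|,|\beta|,|\mu|\le R$. The laws $P_x=\int\cN(\an{\beta,x}+\mu,1)\,d\pi_x$ can be learned to error $\ep$ with time and sample complexity $n^{O(R^2\ln(R/\ep))}$.
\end{enumerate}
\end{cor}

By Theorem~\ref{t:sq}, the first exponent is optimal, and for constant $R$ the second is optimal up to a factor $O(\ln\ln(1/\ep))$.

The polynomial $g$ in Algorithm~\ref{a:main} need not be within $\ep$ of $f$. The next theorem shows that no polynomial of comparable degree need be, so the Pad\'e step cannot be dropped.

\begin{thm}[The limit of polynomial approximation]\label{t:poly}
There is a universal $\ep_0>0$ such that the following hold.
\begin{enumerate}
\item Every softmax layer of radius $R$ is within $\ep$, in $L^2(\cN(0,I_n))$, of a polynomial of degree $O(R^2L^2)$.
\item If $\ep\le\min\{\ep_0,R^{-2}\}$, the layer $\tanh(Rx_1)$ requires degree $\Omega(R^2L^2)$ for this accuracy.
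\item For $R\ge2$ there are a sub-Gaussian input law and a layer of radius $R$ that requires degree $\Omega(e^{R/2})$ for error $1/24$.
\end{enumerate}
\end{thm}

Up to the factor $R$, the layer in part~2 is the denoiser of a mixture of two Gaussians. For small $\ep\le e^{-R^2}$ the bound persists when the error is measured under that mixture. Hence the single-cluster degree $O(R^4L^4\max\{R^2,L\})$ of \citet{GKL24} cannot be improved beyond $R^2L^2$.

Finally, their passage from one cluster to $k$ clusters puts only logarithms of $k$ and of the diameter in the exponent. This step has no conditional counterpart.

\begin{pr}\label{p:polygon}
For even $k$ and $n\ge\max\{n_0,k^8\}$, the conclusions of Theorem~\ref{t:sq} hold with $\ep=1/100$ and tolerance $n^{-ck}$ for $k$ equally weighted keys of norm $k^2$.
\end{pr}

We prove no computational lower bound for unconditional mixtures, and we leave three questions open. Our hard labels are values drawn from $\pi_x$, as in classification and denoising, and we do not know whether noiseless labels make the problem easier. For Gaussian inputs and constant $\ep$, we prove the exponent $R^2$ only in the SQ model. We also do not determine the exponent when the width is much smaller than $2^{\ds}$.

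\subsection{Related work}

\paragraph{Learning mixtures of Gaussians.}
\citet{DK20} learned mixtures of $k$ identity-covariance Gaussians in quasi-polynomial time. \citet{GKL24} treated continuous mixtures, and \citet{CKMM25} turned their sampler into a density estimator. Polynomial time for finite mixtures is due to \citet{DK24} for means of norm $O(\sqrt{\ln k})$, and to \citet{TH26} in general. For unknown covariances, see the algorithms of \citet{CKS24} and \citet{CK26}, and the lower bounds of \citet{DKS17} and \citet{DKPZ23}. In our lower bounds the covariance is known.

\paragraph{Softmax layers and mixtures of experts.}
The models of Corollary~\ref{c:cond} are mixtures of experts \citep{JJNH91}. \citet{MVKO19} recover the parameters of finitely many experts under non-degeneracy assumptions. \citet{CL24} study a different problem, that of recovering the weight matrices of multi-head attention from random sequences. \citet{DMRT25} prove SQ lower bounds for noisy multiclass linear classifiers, which correspond to $R=\infty$. For bounded keys and unbounded width, the best earlier bound we know is $n^{O(R^2L^2+RL^{5/2})}$ for Gaussian inputs. It follows from the noise sensitivity estimates of \citet[Section~4]{GKL24}, and Theorem~\ref{t:poly}(1) is a small sharpening of them. We know of no earlier lower bound in terms of $R$, and of no comparable algorithm for sub-Gaussian inputs.

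\paragraph{Lower bounds under Gaussian inputs.}
Hiding a function with vanishing low-degree moments in a random subspace is a standard route to SQ lower bounds \citep{FGRVX17,DKS17,DKPZ21}. For one-hidden-layer networks, \citet{GGJKK20} cancel moments by summing over sign patterns, and \citet{DKKZ20} by alternating signs around a regular polygon. Lemma~\ref{l:cube} and Proposition~\ref{p:polygon} are softmax versions of these two constructions. Sparse parities were embedded in mixtures by \citet{FOS08} and in Gaussian space by \citet{KK14}. The new example is Lemma~\ref{l:code}, which has the optimal radius at constant error. Its analysis treats a code as a spin glass \citep{Sou89} and uses a standard identity from that field \citep{Tal10}.

\paragraph{Rational approximation.}
Making $qg-p$ orthogonal to low-degree polynomials is the classical linear Pad\'e approximation of an orthogonal series \citep{BG96}. Our contribution is a convex version with a guarantee that holds in any dimension, for an unknown input law and noisy labels. Rational functions have been used in learning theory to build polynomial threshold functions for noiseless Boolean concepts \citep{BRS95,KOS04}. The fact that complex poles limit the decay of Hermite coefficients, which underlies Theorem~\ref{t:poly}(2), goes back to \citet{Hil40}. A squared logarithm also appears in the width lower bounds of \citet{DB26} for shallow score networks.

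\subsection{Notation}
We write $\ga$ for the standard Gaussian measure in any dimension, and $h_\alpha$ for its orthonormal Hermite polynomials. They satisfy $\ve{h_\alpha}_{L^4(\ga)}\le3^{|\alpha|/2}$ by hypercontractivity. The Euclidean norm is $|\cdot|$, and $\ve f_p=(\E|f(X)|^p)^{1/p}$ for the input law under discussion. For that law, $\Pi_d$ is the orthogonal projection onto polynomials of degree at most $d$, applied to each coordinate. We denote the numerator and denominator of \eqref{e:layer} by $U$ and $Z$. Running times count operations on real numbers.

\section{Proof overview}

Consider the layer with two keys $\pm R$ and values $\pm1$,
\[
f(x)=\tanh(Rx)=\frac{\sinh(Rx)}{\cosh(Rx)}.
\]
It has poles at $\pm i\pi/(2R)$, so polynomials approximate it slowly. Its numerator and denominator are entire, and their Taylor polynomials of degree $O(\ds)$ are accurate to any fixed power of $\ep e^{-R^2}$. The latter is true for every layer of radius $R$. We show that this smaller degree governs the complexity of learning. There are three main ideas.

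\begin{itemize}
\item \textbf{Cancelling moments with a code.} The product $\prod_{j\le m}\tanh(\rho x_j)$ is a layer of radius $\rho\sqrt m$ that is orthogonal to all polynomials of degree below $m$. For bounded $\rho$ its norm is exponentially small in $m$, because $\pi_x$ spreads over neighboring corners of the cube, whose values cancel. So it is useful only at high accuracy. For constant error we keep only the corners in a linear code. The symmetry of the code still cancels all moments up to degree $m/10$. Its distance forces $\pi_x$ to concentrate on one codeword, already for constant $\rho$.

\item \textbf{Positive denominators make low moments sufficient.} For two layers $f=U/Z$ and $f'=U'/Z'$,
\[
\E\an{f-f',\,UZ'-U'Z}=\E\big[ZZ'|f-f'|^2\big].
\]
The function $UZ'-U'Z$ is nearly a polynomial of degree $O(\ds)$. If $f$ and $f'$ have the same correlations with such polynomials, the left side is tiny, and so $f\approx f'$. Thus a least-squares fit of degree $O(\ds)$ determines $f$, even when it approximates $f$ poorly.

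\item \textbf{A convex search.} We look for a ratio $p/q$ in place of $f'$. After multiplying by $q$, the moment conditions are linear in $(p,q)$. A version of the identity above gives $qf\approx p$, using only that the true denominator $Z$ is positive. To divide by $q$ we need it to be rarely small. General anti-concentration bounds for polynomials are too weak for this, so we impose it as a convex constraint, which the Taylor polynomial of $Z$ satisfies.
\end{itemize}

Section~\ref{s:lower} proves the lower bounds, Section~\ref{s:upper} analyzes the algorithm, and Section~\ref{s:poly} proves Theorem~\ref{t:poly}.

\section{Layers with vanishing low-degree moments}\label{s:lower}

In this section all norms and inner products of functions refer to $\ga$. We say that a function has \emph{order at least $d$} if it is orthogonal to every polynomial of degree less than $d$. In each example the keys have equal weights and the values are $\pm1$.

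\subsection{High accuracy: the cube}

\begin{lem}\label{l:cube}
Let $s=\max\{1,\lfloor L/(12\Lambda)\rfloor\}$ and $\rho=\min\{1,R/\sqrt s\}$. Then $F(x)=\prod_{j=1}^s\tanh(\rho x_j)$ is a layer of radius $R$, width $2^s$ and order at least $s$. It satisfies $\ve F_2^2\ge16\ep$.
\end{lem}
\begin{proof}
Take keys $\rho\sigma$ and values $\prod_j\sigma_j$ for $\sigma\in\{\pm1\}^s$. Then $U=\prod_j\sinh(\rho x_j)$ and $Z=\prod_j\cosh(\rho x_j)$. The order is at least $s$ because $F$ is odd in each variable.

Since $|\sinh t|\ge|t|$, we have $\tanh^2t\ge t^2/(1+t^2)$. Jensen's inequality for the probability measure $t^2\,d\ga(t)$ then gives
\[
\int\tanh^2(\rho t)\,d\ga(t)\ge\frac{\rho^2}{1+3\rho^2}\ge\frac{\rho^2}4 .
\]
So $\ve F_2\ge(\rho/2)^s$. If $s=1$ this equals $1/2\ge4\sqrt\ep$. Otherwise $s\le L/(12\Lambda)\le L$, so $\ln(2/\rho)\le\ln2+\Lambda/2\le2\Lambda$, and $\ve F_2\ge e^{-L/6}\ge4\sqrt\ep$.
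\end{proof}

\subsection{Constant accuracy: a linear code}

We first show that well-separated keys leave little room for cancellation.

\begin{lem}[Separated keys]\label{l:freeze}
Let $F$ be a layer on $\R^m$ with values $\pm1$, whose keys have norm at most $R$ and pairwise distances at least $\Delta$. Then $\ve F_2^2\ge1-4R\sqrt m/\Delta^2$.
\end{lem}
\begin{proof}
Let $\bar w(x)=\int w\,d\pi_x$. Its Jacobian is the covariance of $w$ under $\pi_x$. Draw $X\sim\ga$, and then draw $(w,v)$ and $(w',v')$ independently from $\pi_X$. Gaussian integration by parts gives
\[
\frac{\Delta^2}2\,\Pj(w\ne w')\le\frac12\E|w-w'|^2=\E\dv\bar w(X)=\E\an{X,\bar w(X)}\le R\sqrt m .
\]
The claim follows because $\ve F_2^2=\E[vv']\ge1-2\Pj(w\ne w')$.
\end{proof}

\begin{lem}[The soft decoder of a code]\label{l:code}
Let $R^2\ge800$ and $m=2\lfloor R^2/800\rfloor$. There is a layer $F$ on $\R^m$ of radius $R$, width $2^{m/2}$ and order at least $\lfloor m/10\rfloor+1\ge R^2/8000$, with $\ve F_2^2\ge1/2$.
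\end{lem}
\begin{proof}
A Hamming ball of radius $m/10$ in $\mathbb F_2^m$ has at most $2^{0.47m}<2^{m/2}$ points. Hence, for every subspace of dimension at most $m/2$, some vector is at distance more than $m/10$ from it. Start from $\{0\}$ and adjoin such vectors, as in the Gilbert--Varshamov argument. This gives a subspace $G$ of dimension $m/2$ whose nonzero elements have weight more than $m/10$. The dual $G^\perp$ also has dimension $m/2$, so we can fix a vector $a$ at distance more than $m/10$ from $G^\perp$.

For $g\in G$ let $\sigma_g=((-1)^{g_j})_{j\le m}$, and define
\[
F(x)=\frac{\sum_{g\in G}(-1)^{a\cdot g}e^{20\an{\sigma_g,x}}}{\sum_{g\in G}e^{20\an{\sigma_g,x}}}.
\]
The keys have norm $20\sqrt m\le R$ and squared distances at least $160m$. Lemma~\ref{l:freeze}, with radius $20\sqrt m$, gives $\ve F_2^2\ge1/2$.

For $g\in G$, multiplying $x$ coordinatewise by $\sigma_g$ preserves $\ga$. It multiplies $F$ by $(-1)^{a\cdot g}$ and $h_\alpha$ by $(-1)^{\alpha\cdot g}$. So $\an{F,h_\alpha}=0$ unless $\alpha\bmod2$ lies in $a+G^\perp$. In that case $\alpha$ has more than $m/10$ odd entries, and so $|\alpha|>m/10$.
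\end{proof}

\subsection{Hiding a layer in a subspace}

Let $A$ be an $m\times n$ matrix with orthonormal rows. Then $F_A(x)=F(Ax)$ is a layer on $\R^n$ with the same radius and width as $F$. Let $b\in\{\pm1\}$ be a label with $\E[b\mid X]=F_A(X)$, and let $\xi\sim\cN(0,1)$ be independent. Given $X$, the law of $b+\xi$ is the conditional mixture $P^A$ that has the values of $F$ as its means. The next lemma is the usual hidden-subspace argument.

\begin{lem}\label{l:hide}
Let $F$ be a layer on $\R^m$ with values $\pm1$, order at least $d\ge1$, and $\ve F_2^2\ge16\ep$. Let $n\ge\max\{n_0,m^8,d^8\}$. No SQ algorithm making at most $e^{\sqrt n/16}$ queries of tolerance at least $n^{-d/20}$ learns all the layers $F_A$, or all the conditional mixtures $P^A$, to error $\ep$.
\end{lem}
\begin{proof}
For independent uniformly random $A$ and $A'$, each entry of $A'A^\top$ exceeds $n^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt n/2}$. A union bound gives a family $\mathcal A$ of $\lceil e^{\sqrt n/8}\rceil$ matrices in which distinct members satisfy $\ve{A'A^\top}_{\mathrm{op}}\le mn^{-1/4}\le n^{-1/8}$. Let $T_j$ be the Hermite coefficient tensors of $F$, normalized so that $\sum_j|T_j|^2=\ve F_2^2$. For distinct $A,A'\in\mathcal A$,
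\begin{equation}\label{e:corr}
|\an{F_A,F_{A'}}|=\Big|\sum_{j\ge d}\an{T_j,(A'A^\top)^{\otimes j}T_j}\Big|\le n^{-d/8}\ve F_2^2 .
\end{equation}

In particular $\ve{F_A-F_{A'}}_2^2\ge\ve F_2^2\ge16\ep$. With $\kappa=\TV(\cN(1,1),\cN(-1,1))>0.68$, we also have
\[
\E\TV(P^A_X,P^{A'}_X)=\frac\kappa2\ve{F_A-F_{A'}}_1\ge\frac\kappa4\ve{F_A-F_{A'}}_2^2>2\ep .
\]
So in either problem an output is correct for at most one member of $\mathcal A$.

A query about $(X,b+\xi)$ becomes a query about $(X,b)$ after averaging over $\xi$. Write such a query as $\phi_0(x)+b\phi_1(x)$, where $|\phi_1|\le1$. Its expectation is $\E\phi_0(X)+\an{\phi_1,F_A}$. Suppose that $t\ge1$ members of $\mathcal A$ have $|\an{\phi_1,F_A}|>n^{-d/20}$. Sum them with the appropriate signs. By Cauchy--Schwarz and \eqref{e:corr},
\[
t^2n^{-d/10}\le t+t^2n^{-d/8}.
\]
Since $n^{-d/10}\ge2n^{-d/8}$ for large $n_0$, this gives $t\le n^{d/8}$.

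Let the oracle answer $\E\phi_0(X)$ whenever that answer is valid. Fix the algorithm's random choices and consider the run in which all answers have this form. This is the actual run for all but $e^{\sqrt n/16}n^{d/8}=o(|\mathcal A|)$ members of $\mathcal A$, and its output is correct for at most one. For uniformly random $A\in\mathcal A$ the success probability is therefore below $0.9$.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:sq} and~\ref{t:parity} and Proposition~\ref{p:polygon}}

\begin{proof}[Proof of Theorem~\ref{t:sq}]
Lemma~\ref{l:cube} gives order at least $d=s\ge\max\{1,L/(24\Lambda)\}$. If $R^2\ge800$, Lemma~\ref{l:code} gives order at least $d=\lfloor m/10\rfloor+1\ge R^2/8000$. The larger available value of $d$ is $\Omega(\ds)$. In both examples $d$ and the dimension are at most $\ds$, and the width is at most $2^{\ds}$. Apply Lemma~\ref{l:hide}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:parity}]
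Take $s$, $\rho$ and $F$ from Lemma~\ref{l:cube}. Since $L\ge R^2$, we have $L/\Lambda\ge R^2/\ln(e+1)$, and so $s=\Theta(\ds)$.

Given an example $(\sigma,b)$, draw each $X_j$ independently from the law $(1+\sigma_j\tanh(\rho t))\,d\ga(t)$. To do this, draw $|X_j|$ as for a standard Gaussian, and give it the sign $\sigma_j$ with probability $(1+\tanh(\rho|X_j|))/2$. Then $X\sim\ga$. Given $X$, the $\sigma_j$ are independent with means $\tanh(\rho X_j)$. Hence $f(X)=\E[b\mid X]$ is $0$ in the null case and $\frac12F(X_S)$ in the planted case, where $\ve f_2^2\ge4\ep$. Both functions are layers of radius $R$. The law of $b+\xi$ given $X$ is a conditional mixture of radius $R$. In the planted case, it is obtained by splitting each key between the means $v$ and $-v$ in the ratio $3:1$.

Run the learner on these examples. For a fresh pair $(X,b)$, let $\hat b$ be $\hat f(X)$ clipped to $[-1,1]$, or the sign of a draw from $\hat P_X$. In the null case $\E[b\hat b]=0$. In the planted case, suppose the learner succeeded. For layers, $\E[b\hat b]\ge\ve f_2^2-\ep$. For mixtures, the sign of $b+\xi$ has conditional mean $\kappa f(X)$, so $\E[b\hat b]\ge\kappa\ve f_2^2-2\ep$. Both bounds exceed $\ep/2$, and $O(\ep^{-2})$ fresh pairs distinguish the two cases.
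\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:polygon}]
Put the keys at the vertices of a regular $k$-gon of radius $k^2$ centered at the origin of $\R^2$, with alternating values. Rotation by $2\pi/k$ negates $F$, so all its angular frequencies are odd multiples of $k/2$. A polynomial of degree less than $k/2$ has no such frequencies. Thus $F$ has order at least $k/2$. The keys are at least $2k^2\sin(\pi/k)\ge4k$ apart, and Lemma~\ref{l:freeze} gives $\ve F_2^2\ge1-\sqrt2/4$. Apply Lemma~\ref{l:hide}.
\end{proof}

\section{From polynomial regression to rational approximation}\label{s:upper}

The analysis of Algorithm~\ref{a:main} uses only the following property of $f$.

\begin{df}\label{d:rational}
Under a given input law, $f:\R^n\to\R^M$ is \emph{$(d,K,\eta)$-rational} if $|f|\le1$ and $f=U/Z$, where
\[
Z>0,\qquad\ve Z_4\le K,\qquad\ve{1/Z}_1\le K,
\]
and there are polynomials $u,z$ of degree at most $d$ with $\ve{U-u}_4\le\eta$ and $\ve{Z-z}_4\le\eta$.
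\end{df}

\subsection{Approximating the numerator and denominator}

\begin{lem}\label{l:taylor}
Let $X$ be sub-Gaussian, let $w\in\mathbb C^n$ satisfy $|\mathrm{Re}\,w|+|\mathrm{Im}\,w|\le R$, and put $W=\sum_jw_jX_j$. For integers $d\ge16eR^2$,
\[
\Big\Vert e^{W}-\sum_{j\le d}\frac{W^j}{j!}\Big\Vert_4\le2\Big(\frac{4eR^2}d\Big)^{d/2}.
\]
Moreover, if $d\ge C\ds$ with $C\ge16e$, then
\begin{equation}\label{e:degree}
\Big(\frac{4eR^2}d\Big)^{d/2}\le\big(\ep e^{-R^2}\big)^{C/4}.
\end{equation}
\end{lem}
\begin{proof}
For $s\ge1$ and real $t$ we have $|t|^s\le(\sqrt s/e)^se^{\sqrt s|t|}$. So $\E|\an{a,X}|^s\le2(s/e)^{s/2}$ for every real unit vector $a$. By the triangle inequality, $\ve W_s\le2^{1/s}R\sqrt{s/e}$. Taking $s=4j$ and using $j!\ge(j/e)^j$ gives
\[
\frac{\ve{W^j}_4}{j!}\le2\Big(\frac{4eR^2}j\Big)^{j/2}.
\]
Summing over $j>d$, where $4eR^2/j\le4eR^2/d\le1/4$, proves the first claim.

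For the second, let $t=e^{\Lambda/2}\ge\sqrt e$. Since $\Lambda\le t$, we have $\ds/R^2\ge1+(t^2-e)/t\ge t/2$. Hence $d/(4eR^2)\ge t$, and the left side of \eqref{e:degree} is at most $e^{-d\Lambda/4}$. Finally, $\ds\Lambda\ge R^2+L$.
\end{proof}

\begin{lem}[Layers are rational]\label{l:layer-rational}
Let $X$ be sub-Gaussian, $C\ge16e$ and $d\ge C\ds$. Every softmax layer of radius $R$ is $\big(d,\,e^{2R^2},\,2(\ep e^{-R^2})^{C/4}\big)$-rational.
\end{lem}
\begin{proof}
Each key satisfies $\ve{e^{\an{w,X}}}_4\le e^{2R^2}$, so $\ve Z_4\le e^{2R^2}$. Let $w_0=\int w\,d\nu$. Jensen's inequality gives $Z(x)\ge e^{\an{w_0,x}}$, so $\ve{1/Z}_1\le e^{R^2/2}$. Define $u$ and $z$ by replacing each exponential in $U$ and $Z$ by its Taylor polynomial. Lemma~\ref{l:taylor} and Minkowski's inequality bound the errors.
\end{proof}

\subsection{The Pad\'e step}

The next lemma is the core of the analysis. It holds for any input law with finite moments, and in particular for an empirical law.

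\begin{lem}[Low-degree projection $\Rightarrow$ rational approximation]\label{l:pade}
Let $K\ge1$, $0<\delta\le1$, $\theta=\delta/K$ and $\eta=(\delta/(4K))^6$. Suppose that $f$ is $(d,K,\eta)$-rational and that $\ve{g-\Pi_{3d}f}_4\le\eta$. Define $\Psi$ by \eqref{e:psi}. Then $\Psi(u,z)\le1$ for the polynomials of Definition~\ref{d:rational}. Moreover, all polynomials $p,q$ of degree at most $d$ with $\Psi(p,q)\le2$ satisfy
\[
\Pj\big(|qf-p|\ge\delta|q|\big)\le9\delta .
\]
\end{lem}
\begin{proof}
If $q$ has degree at most $d$, then $q(f-\Pi_{3d}f)$ is orthogonal to all polynomials of degree at most $2d$. Therefore
\begin{equation}\label{e:swap}
\ve{\Pi_{2d}(qg-qf)}_2\le\ve{q(g-\Pi_{3d}f)}_2\le\eta\ve q_4 .
\end{equation}

We first bound the four terms of $\Psi(u,z)$. Since $|U|\le Z$, both $\ve u_4$ and $\ve z_4$ are at most $K+\eta\le2K$. By Markov's inequality for $1/Z$,
\[
\E(1-z/\theta)_+\le\Pj(Z<\theta)+\eta/\theta\le K\theta+\eta/\theta\le2\delta .
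\]
Also $zf-u=(z-Z)f+(U-u)$ has norm at most $2\eta$. By \eqref{e:swap}, $\ve{\Pi_{2d}(zg-u)}_2\le2K\eta+2\eta\le4K\eta$.

Now suppose $\Psi(p,q)\le2$, so that $\ve p_4,\ve q_4\le4K$. Let $r=qf-p$. Then $\ve r_2\le8K$, and \eqref{e:swap} gives $\ve{\Pi_{2d}r}_2\le12K\eta$. We test $r$ against the polynomial $h=qu-zp$, which has degree at most $2d$. By H\"older's inequality,
\[
\ve h_2\le16K^2,\qquad \ve{h-Zr}_2=\ve{q(u-U)-(z-Z)p}_2\le8K\eta .
\]
Consequently
\[
\E\big[Z|r|^2\big]=\E\an{\Pi_{2d}r,h}-\E\an{r,h-Zr}\le192K^3\eta+64K^2\eta\le256K^3\eta .
\]
Because $Z>0$, Cauchy--Schwarz gives
\[
\E|r|\le\big(\E[Z|r|^2]\cdot\E[1/Z]\big)^{1/2}\le16K^2\sqrt\eta=\delta^2\theta/4 .
\]
So $\Pj(|r|\ge\delta\theta/2)\le\delta$. The third term of $\Psi$ gives $\Pj(q<\theta/2)\le8\delta$. Outside these two events, $|r|<\delta q$.
\end{proof}

\subsection{Sample complexity and running time}

\begin{lem}\label{l:samples}
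Let $K\ge1$, and let $\eta$ be as in Algorithm~\ref{a:main}. Suppose that $f$ is $(d,K/100,\eta/4)$-rational under the law of $X$, that $\E[Y\mid X]=f(X)$, and that $\E[|Y|^2\mid X]\le B$. With probability at least $0.9$, Algorithm~\ref{a:main} outputs $\hat f$ with $\ve{\hat f-f}_2\le\ep$ in time $\poly(n^d,K,M,B,1/\ep)$.
\end{lem}
\begin{proof}
We exclude six events, each of probability at most $0.01$.

By Markov's inequality we may assume that the empirical means of $Z^4$, $1/Z$, $|U-u|^4$ and $|Z-z|^4$ are at most $100$ times their expectations. Then $f$ is $(d,K,\eta)$-rational under the empirical law.

Condition on the inputs $X_1,\dots,X_N$, and let $\Pi_{3d}$ be the empirical projection. The vector of differences $D_i=(g-\Pi_{3d}f)(X_i)$ is the image of the noise $(Y_i-f(X_i))_i$ under an orthogonal projection of rank at most $J$. The noise terms are independent and centered, so $\E\sum_i|D_i|^2\le BJ$. We may assume that $\sum_i|D_i|^2\le100BJ$. Then
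\[
\frac1N\sum_i|D_i|^4\le\frac{(100BJ)^2}N\le\eta^4 ,
\]
and Lemma~\ref{l:pade} applies to the empirical law.

The event $|qf-p|\ge\delta|q|$ says that $|qf-p|^2-\delta^2q^2\ge0$. This function lies in the span of the functions $x^\alpha$, $x^\alpha|f(x)|^2$ and $x^\alpha f_j(x)$, for $|\alpha|\le2d$ and $j\le M$. The span has dimension at most $(M+2)J$, which bounds the VC dimension of these events \citep{Dud78}. For a class of VC dimension $V$, the expected largest gap between empirical and true probabilities is $O(\sqrt{V/N})$ \citep[Section~8.3]{Ver18}. So we may assume that all these gaps are at most $\delta$.

It follows that $|\hat f-f|\le\delta$ outside a set of probability $10\delta$. Since $|\hat f-f|\le2$ everywhere, $\ve{\hat f-f}_2^2\le\delta^2+40\delta\le\ep^2$.

It remains to find $p$ and $q$. Represent them in an orthonormal basis for the empirical law. In these coordinates $(u,z)$ lies in the ball of radius $4K$. The function $\Psi$ is convex, and its subgradients are explicit. It is $\poly(N,K,1/\eta)$-Lipschitz, since every function satisfies $\max_i|h(X_i)|\le\sqrt N\ve h_2$ and $\ve g_2\le2$. Projected subgradient descent therefore reaches $\Psi\le\Psi(u,z)+1\le2$ in polynomially many steps.
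\end{proof}

\subsection{Proofs of Theorem~\ref{t:alg} and Corollary~\ref{c:cond}}\label{ss:finish}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
For $K=100e^{2R^2}$, we have $\eta/4\ge2(\ep e^{-R^2})^{C/4}$ for a large universal constant $C$. Take $d=\lceil C\ds\rceil$ and combine Lemmas~\ref{l:layer-rational} and~\ref{l:samples}, noting that $K=n^{O(\ds)}$.
\end{proof}

When $X\sim\ga$ and $Y\in\{\pm1\}$, statistical queries suffice. For each $|\alpha|\le3d$, clip $yh_\alpha(x)$ to $[-T,T]$, divide by $T$, and query with tolerance $T^{-2}$. This gives $\an{f,h_\alpha}$ to within $2/T$. For $T=2\cdot3^{3d/2}J/\eta$, the polynomial $g$ with these coefficients has $\ve{g-\Pi_{3d}f}_4\le\eta$. We then apply Lemma~\ref{l:pade} to $\ga$ itself, which needs no further queries. If $n\ge\ds^8$, then $\Lambda=O(\ln n)$, so $1/\ep\le e^{\Lambda\ds}=n^{O(\ds)}$ and $T=n^{O(\ds)}$.

\begin{proof}[Proof of Corollary~\ref{c:cond}]
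It suffices to reach error $O(\ep)$. We use the following fact twice. If a nonnegative function is within $a<1$ of a probability density in $L^1$, then its normalization is within $a$ of that density in total variation.

\emph{Part 1.} Let $\ell_x$ be the density of $P_x$ with respect to $\ga$. Its Hermite coefficients are
\[
\E[h_\alpha(Y)\mid X=x]=\int\frac{\mu^\alpha}{\sqrt{\alpha!}}\,d\pi_x,
\qquad\text{where}\qquad
\sum_{|\alpha|=j}\frac{\mu^{2\alpha}}{\alpha!}=\frac{|\mu|^{2j}}{j!}.
\]
Thus $\ve{\ell_x}_{L^2(\ga)}^2\le e^{R^2}$. The part of $\ell_x$ of degree above $t$ has squared norm at most $\sum_{j>t}(eR^2/t)^j$. By \eqref{e:degree}, this is at most $\ep^2$ for some $t=O(\ds)$.

Use the vector $e^{-R^2/2}(h_\alpha(Y))_{|\alpha|\le t}$ as the label. Its conditional mean is a softmax layer of radius $R$, with $M\le(n'+1)^t$. Cauchy--Schwarz gives $\E[h_\alpha(Y)^2\mid X]\le3^te^{R^2/2}$, so we can take $B=3^tM$. Apply Theorem~\ref{t:alg} with error $\ep e^{-R^2/2}$, which changes $\ds$ by a constant factor. We obtain polynomials $\hat\ell_x$ with $\E\ve{\hat\ell_X-\ell_X}_{L^2(\ga)}\le2\ep$.

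Clip $\hat\ell_x$ to $[0,\Gamma]$, where $\Gamma=e^{R^2}/\ep$, and let $a(x)$ be the $L^1(\ga)$ distance of the result from $\ell_x$. Since $\int(\ell_x-\Gamma)_+\,d\ga\le\ep$, we have $\E a(X)\le3\ep$. Sample from the clipped function by rejection from $\ga$, giving up after $\lceil2\Gamma L\rceil$ trials. If $a(x)\le1/2$, we give up with probability at most $\ep$. For every $x$, the output law is therefore within $2a(x)+\ep$ of $P_x$.

\emph{Part 2.} As in Lemma~\ref{l:layer-rational}, $d\pi_x/d\nu\le e^{\an{w-w_0,x}}$. If $\beta$ is drawn from $\pi_X$, Cauchy--Schwarz gives
\[
\Pj(|\an{\beta,X}|>t)\le\sqrt2\,e^{4R^2-t^2/(4R^2)}.
\]
So $\Pj(|Y|>T)\le\ep$ for some $1\le T=O(R^2+R\sqrt L)$. Divide $[-T,T]$ into $M=\lceil2T^2/\ep\rceil$ equal intervals with midpoints $y_j$, and let $H=\sqrt{2\ln(T/\ep)}$. Consider the real labels $\frac1{2\pi}\int_{-H}^He^{i\omega(Y-y_j)}\,d\omega$, which are bounded by $H$. Their conditional means are
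\[
f_j(x)=\frac1{Z(x)}\cdot\frac1{2\pi}\int_{-H}^H\int e^{-\omega^2/2+i\omega(\mu-y_j)}\,e^{\an{w,x}+i\omega\an{\beta,x}}\,d\nu\,d\omega .
\]
We have $|f_j|\le1$. By Fourier inversion, $f_j(x)$ is within $e^{-H^2/2}=\ep/T$ of the density of $P_x$ at $y_j$.

Apply Lemma~\ref{l:taylor} with radius $R(1+H)$. It shows that $M^{-1/2}(f_j)_{j\le M}$ is $(d,e^{2R^2},2^{1-d})$-rational for all $d\ge16eR^2(1+H)^2$. By Lemma~\ref{l:samples}, we can learn this vector to error $\ep/T$ with $d=O(R^2\ln(R/\ep))$. The density of $P_x$ is $1$-Lipschitz. So the step function with the estimated values $f_j(X)$ is within $O(\ep)$ of it in expected $L^1$ distance. Output its normalized positive part, or any fixed law if that part vanishes.
\end{proof}

\section{The limit of polynomial approximation}\label{s:poly}

\begin{proof}[Proof of Theorem~\ref{t:poly}(1)]
Like \citet{GKL24}, we bound derivatives of logarithmic order. Fix $x$. As functions of $y$,
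\[
f(x+y)\int e^{\an{w,y}}\,d\pi_x=\int v\,e^{\an{w,y}}\,d\pi_x .
\]
The order-$j$ Taylor coefficient of either integral is a tensor of Frobenius norm at most $R^j/j!$. Let $a_j=|\nabla^jf(x)|/j!$, also in Frobenius norm. Symmetrizing a tensor does not increase its norm, so
\[
a_j\le\frac{R^j}{j!}+\sum_{i=1}^j\frac{R^i}{i!}\,a_{j-i}.
\]
Since $a_0\le1$ and $\frac13+e^{1/3}-1<1$, induction gives $a_j\le(3R)^j$. Let $f^{=l}$ be the Hermite component of $f$ of degree $l$. For $d\ge2j$,
\[
\Big(\frac d2\Big)^j\ve{f-\Pi_df}_2^2\le\sum_{l\ge j}\frac{l!}{(l-j)!}\ve{f^{=l}}_2^2=\E|\nabla^jf(X)|^2\le(3Rj)^{2j}.
\]
Take $j=\lceil L\rceil$ and $d=\lceil18e^2R^2j^2\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:poly}(2)]
By averaging over the other coordinates we may work on $\R$. Let $f(t)=\tanh(Rt)$ and $\psi(t)=\sin(\omega t)$, where $\omega=RL/8$. For small $\ep_0$ we have $\omega\ge1$. We use the classical formula
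\[
\tanh(Rt)=\frac1R\int_0^\infty\frac{\sin(st)}{\sinh(\pi s/(2R))}\,ds .
\]
It gives
\[
\an{f,\psi}=\frac1{2R}\int_0^\infty\frac{e^{-(s-\omega)^2/2}-e^{-(s+\omega)^2/2}}{\sinh(\pi s/(2R))}\,ds\ge\frac{0.4}R\,e^{-\pi\omega/R}\ge0.4\,\ep^{0.9}.
\]
Here we kept only $s\in[\omega,\omega+1]$, as the integrand is nonnegative, and then used $1/R\ge\sqrt\ep$.

The $j$th Hermite coefficient of $e^{i\omega t}$ has squared modulus $e^{-\omega^2}\omega^{2j}/j!$. So for $d\le\omega^2/4$,
\[
\ve{\Pi_d\psi}_2^2\le2^de^{-\omega^2}\sum_{j\ge0}\frac{(\omega^2/2)^j}{j!}\le e^{-\omega^2/4}.
\]
It follows that
\[
\ve{f-\Pi_df}_2\ge\an{f,\psi-\Pi_d\psi}\ge0.4\,\ep^{0.9}-e^{-L^2/512}>\ep
\]
for small $\ep_0$. Thus the degree must exceed $\omega^2/4=R^2L^2/256$.
\end{proof}

The mixture $\frac12\cN(-R,1)+\frac12\cN(R,1)$ has density at least $e^{-R^2/2}$ with respect to $\ga$. For $\ep\le e^{-R^2}$, error $\ep$ under this mixture therefore implies error at most $\ep^{3/4}\le R^{-2}$ under $\ga$. This proves the claim made after Theorem~\ref{t:poly}.

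\begin{proof}[Proof of Theorem~\ref{t:poly}(3)]
We adapt the lower bound on the approximate degree of OR. Let $n=\lfloor\cosh R-1\rfloor$. Give the key $0$ weight $1/2$ and value $1$. Give each key $\pm Re_j$ weight $1/(4n)$ and value $0$. At a point of $\{0,\pm1\}^n$ with $t$ nonzero entries, this layer equals
\[
\varphi(t)=\frac1{2+t(\cosh R-1)/n}.
\]
Note that $0\le\varphi\le1/2$ and $\varphi(0)-\varphi(1)\ge1/6$.

We use the following inequality of Ehlich--Zeller and Rivlin--Cheney, as stated by \citet{NS94}. Suppose the values of a polynomial on $\{0,\dots,n\}$ lie in an interval of length $b$, and its derivative has absolute value at least $a$ somewhere in $[0,n]$. Then its degree is at least $\sqrt{an/(a+b)}$. With $a=1/12$ and $b=7/12$, this shows that no polynomial of degree less than $\sqrt{n/8}$ is uniformly within $1/24$ of $\varphi$ on $\{0,\dots,n\}$. By linear programming duality, there is a law for $t$ under which all such polynomials have mean absolute error more than $1/24$.

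Draw $t$ from this law, and let $X$ be uniform among the points of $\{0,\pm1\}^n$ with $t$ nonzero entries. Given its support, $X$ has independent uniform signs, so it is sub-Gaussian. For a polynomial $p$ on $\R^n$, the average $\E[p(X)\mid t]$ is a polynomial in $t$ of no larger degree. By Jensen's inequality, $\ve{f-p}_2>1/24$ unless $\deg p\ge\sqrt{n/8}=\Omega(e^{R/2})$.
\end{proof}

\end{document}
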